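\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An explicit series expansion of the scale matrix]{An explicit series expansion of the scale matrix with a universal rate of convergence}
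\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider Markov additive processes with finitely many phases, no positive jumps and no phase with non-increasing paths. For every such process we expand the scale matrix in a convolution series whose terms are written directly through the characteristics of the process. The drifts, Gaussian coefficients, L\'evy measures and transition jumps are otherwise arbitrary, whereas the expansion of Ivanovs and Yamazaki requires a common drift, no Gaussian part and i.i.d.\ jumps of finite activity. On bounded intervals the terms decay geometrically with any ratio above $0.81$, whatever the process, and one-sided derivatives on $(0,\infty)$ can be taken term by term. For a single phase, $n$ terms give the $q$-scale function with relative error at most $2200(n+1)0.81^n$, uniformly in the process, in $q\geq0$ and in the argument $x>0$.

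\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 60J25, 44A10.\\
\textbf{Keywords:} Markov additive processes, L\'evy processes, scale matrices, series expansions, complete Bernstein functions.
\end{abstract}

\maketitle

\section{Introduction}

Many questions in sequential detection, insurance and queueing come down to the first passage of a process that jumps in one direction only. For a L\'evy process the answers are written through the scale function; see \cite{KKR} for a survey. If the characteristics of the process are modulated by a finite Markov chain, one obtains a \emph{Markov additive process (MAP)}, and the same role is played by the \emph{scale matrix} $\bs W$ of \cite{IP12,KP08}. For instance, Ivanovs and Yamazaki \cite{IY} use it to express the performance measures of the CUSUM procedure with phase-type observations. The scale matrix is specified by its Laplace transform, and closed forms are rare outside the case of Markov-modulated Brownian motion with phase-type jumps.

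The main theorem of \cite{IY}, their Theorem 8, is a series expansion of $\bs W$. It applies when the process has the same positive drift in all phases, no Gaussian part, and i.i.d.\ jumps at the epochs of a Markovian arrival process. The terms are indexed by the number of jumps and contain exponentials of the jump rates, so the formula has no meaning for jumps of infinite activity.

In this paper we give one expansion that holds for \emph{every} spectrally negative MAP with finitely many phases, under the standard assumption of \cite{IP12} that no phase has non-increasing paths. It reads
\[
\bs W(x)=e^{\theta x}\sum_{n\geq0}\frac{\D^n}{\D x^n}\big(\bs V*\bs D^{*n}\big)(x),\qquad x>0 .
\]
Here $\theta\geq0$ is any tilting parameter that makes the mean of each phase non-negative. The matrix $\bs V$ is diagonal, with entries
\begin{equation}\label{eq:introv}
v_i(x)=\Big(m_i+\frac{\sigma_i^2}{2x}+\int_{(0,\infty)}\frac{y^2}{2x+y}\,\nu_i^\theta(\D y)\Big)^{-1},
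\end{equation}
where $m_i$, $\sigma_i^2$ and $\nu_i^\theta$ are the mean, Gaussian coefficient and L\'evy measure of phase $i$ after tilting. The matrix $\bs D$ is obtained from $\bs V$ and the characteristics by one convolution. On bounded intervals the terms decay geometrically, with a ratio that does not depend on the process (Theorem \ref{thm:W}). The one-sided derivatives of $\bs W$, which enter the exit identities for reflected processes, can be computed term by term (Theorem \ref{thm:der}).

As far as we know, the result is new even for a single phase. Landriault and Willmot \cite{LW20} expanded the scale function when the L\'evy measure is finite. Convolution series for processes of bounded variation or with a Gaussian part go back to \cite{CKS,DS}. The most general expansions are those of Behme, Oechsler and Schilling \cite{BOS}, who treat these two cases and the remaining one, pure-jump paths of unbounded variation, in three separate theorems. In the last case their series \cite[Thm.\ 3.8]{BOS} is built from an auxiliary function $h$, whose convolution with the integrated tail of the L\'evy measure must be absolutely continuous and tend to one at the origin. They show that such an $h$ exists \cite[Lem.\ 3.10]{BOS}, but the function provided by that lemma is itself the derivative of the scale function of the centred process. Our series needs no auxiliary function and no regularity of the small jumps. Moreover, for a single phase its \emph{relative} truncation error is bounded uniformly over all processes, all killing rates and all $x>0$ (Corollary \ref{cor:levy}).

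Other related work includes matrix formulas for scale functions under phase-type or rational jumps \cite{AP26,Iva}, Laguerre expansions \cite{IS}, and Markov chain approximations \cite{MVJ}. Noba \cite{Noba} constructs scale operators for modulators on general state spaces, when the paths have bounded variation and the jumps have finite activity.

The proof has two steps.
\begin{enumerate}
\item We show that the transform of \eqref{eq:introv} inverts the tilted Laplace exponent of phase $i$ up to a relative error of $0.81$, on the whole right half-plane (Proposition \ref{prop:key}). This is the main new estimate. The classical bounds for renewal functions \cite[Prop.\ III.1]{Ber} show that an expression such as \eqref{eq:introv} has the right order of magnitude, but that is not enough to make a series converge.
\item We expand the inverse of the matrix exponent in a geometric series and invert it term by term. This idea is the one used in \cite{BOS,CKS,LW20}. In those papers the ratio of the series vanishes at infinity. Ours need not, and we use instead a weighted form of an inversion theorem of Pr\"uss \cite{Pru}.
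\end{enumerate}
For several phases our error bound contains an explicit exponential factor in $x$, and we do not claim a uniform relative error. The numerical constants are not optimized.

Section \ref{sec:prelim} introduces the process and the functions $\bs V$ and $\bs D$. Section \ref{sec:inverse} carries out the first step. Section \ref{sec:series} contains the expansion and its consequences, and Section \ref{sec:der} treats the derivative. Examples, including the relation to the formula of \cite{IY}, are given in Section \ref{sec:examples}. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes the class of processes and defines the ingredients of the expansion. For a function or a measure $f$ on $[0,\infty)$ we write $\wh f$ for its Laplace transform, and $*$ denotes convolution on $[0,\infty)$, with matrices multiplied in the order written. We put $\CC_a:=\{s\in\CC:\Re s>a\}$. The norm of a matrix or a row vector is $\|\bs A\|:=\max_i\sum_j|\bs A_{ij}|$. Finally, $\bs I$ and $\bs O$ are the identity and zero matrices, and $\bs e_i$ is the $i$-th unit column vector.

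\subsection{Spectrally negative MAPs and the scale matrix}
Let $(X,J)$ be a MAP with phases $E=\{1,\dots,N\}$. While $J=i$, the process $X$ evolves as a L\'evy process without positive jumps, with Laplace exponent
\[
\psi_i(s)=c_is+\tfrac12\sigma_i^2s^2+\int_{(0,\infty)}\big(e^{-sy}-1+sy1_{\{y<1\}}\big)\nu_i(\D y),\qquad \int_{(0,\infty)}(1\wedge y^2)\,\nu_i(\D y)<\infty .
\]
The chain $J$ has a possibly defective rate matrix $(q_{ij})$. At a transition from $i$ to $j\neq i$, the process $X$ jumps down by an independent amount distributed as $C_{ij}\geq0$. Let $\bs Q$ be the matrix of measures on $[0,\infty)$ with $\bs Q_{ij}(\D y)=q_{ij}\p(C_{ij}\in\D y)$ for $i\neq j$ and $\bs Q_{ii}=q_{ii}\delta_0$. The matrix exponent is
\[
\bs F(s):=\diag\big(\psi_i(s)\big)+\wh{\bs Q}(s),\qquad \Re s\geq0 .
\]
Throughout the paper we make the following assumption, and no other.

\smallskip
\noindent\textbf{Standing assumption.} \emph{None of the $N$ L\'evy processes has non-increasing paths. Equivalently, $\psi_i(s)\to\infty$ as $s\to\infty$ for every $i\in E$.}
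\smallskip

The scale matrix is the continuous function $\bs W:(0,\infty)\to\R^{N\times N}$ such that
\begin{equation}\label{eq:defW}
\wh{\bs W}(s)=\bs F(s)^{-1}\qquad\text{for all large }s;
\end{equation}
see \cite[Thm.\ 1]{IP12}, where $J$ is irreducible. We use only \eqref{eq:defW}. The proof of Theorem \ref{thm:W} constructs such a function, so irreducibility plays no role.

\subsection{Tilting}
Fix $\theta\geq0$ such that
\[
m_i:=\psi_i'(\theta+)\geq0,\qquad i\in E .
\]
Every large $\theta$ qualifies, because $\psi_i$ is convex and tends to infinity. The measure $\nu_i^\theta(\D y):=e^{-\theta y}\nu_i(\D y)$ integrates $y\wedge y^2$; for $\theta=0$ this follows from $m_i>-\infty$. The tilted exponents
\begin{equation}\label{eq:Psi}
\Psi_i(s):=\psi_i(\theta+s)-\psi_i(\theta)=m_is+\tfrac12\sigma_i^2s^2+\int_{(0,\infty)}(e^{-sy}-1+sy)\,\nu_i^\theta(\D y)
\end{equation}
are not identically zero, and
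\begin{equation}\label{eq:split}
\bs F(\theta+s)=\diag\big(\Psi_i(s)\big)+\wh{\bs M}(s),\qquad
\bs M(\D y):=\diag\big(\psi_i(\theta)\big)\delta_0(\D y)+e^{-\theta y}\bs Q(\D y).
\end{equation}
The total variation of the measure $\bs M_{ij}$ equals $|\bs F_{ij}(\theta)|$.

\subsection{Ingredients of the expansion}
For $x>0$ let
\begin{equation}\label{eq:chi}
\chi_i(x):=m_i+\frac{\sigma_i^2}{2x}+\int_{(0,\infty)}\frac{y^2}{2x+y}\,\nu_i^\theta(\D y)=4x^2\int_0^\infty e^{-2xs}\Psi_i(s)\,\D s,
\end{equation}
where the second equality follows from \eqref{eq:Psi} and Tonelli's theorem. Put
\[
v_i:=1/\chi_i,\qquad \bs V:=\diag(v_i),\qquad \bs\Sigma:=\diag(\sigma_i^2).
\]
The function $v_i$ is positive, smooth and non-decreasing, and $v_i(x)/x$ is non-increasing. We set $v_i(0):=v_i(0+)$. This value is zero if phase $i$ has unbounded variation. Otherwise it is $1/d_i$, where $d_i=m_i+\int y\,\nu_i^\theta(\D y)$ is the drift of phase $i$.

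Next define, for $x>0$,
\begin{align}
\bs K(x)&:=\diag\Big(m_i+\int_{(x,\infty)}(y-x)\,\nu_i^\theta(\D y)\Big)+\int_{[0,x]}(x-y)\,\bs M(\D y),\nonumber\\
\bs D(x)&:=\bs I-\tfrac12\bs\Sigma\bs V'(x)-\bs K(x)\bs V(0)-(\bs K*\bs V')(x).\label{eq:D}
\end{align}
Both functions are continuous on $(0,\infty)$, and their transforms converge absolutely on $\CC_0$. By \eqref{eq:Psi} and \eqref{eq:split}, we have $\frac12\bs\Sigma+\wh{\bs K}(s)=s^{-2}\bs F(\theta+s)$. Since $\bs\Sigma\bs V(0)=\bs O$, it follows that
\begin{equation}\label{eq:R}
s\wh{\bs D}(s)=\bs R(s):=\bs I-\bs F(\theta+s)\wh{\bs V}(s)=\diag\big(1-\Psi_i(s)\wh v_i(s)\big)-\wh{\bs M}(s)\wh{\bs V}(s).
\end{equation}
Thus $\bs D$ measures how far $\bs V(x)$ is from being $e^{-\theta x}\bs W(x)$.

\section{An approximate inverse of the Laplace exponent}\label{sec:inverse}

In this section we bound the diagonal term in \eqref{eq:R}. We fix a phase and drop the index $i$.

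\begin{proposition}\label{prop:key}
Let $\Psi\not\equiv0$ have the form \eqref{eq:Psi} with $m\geq0$, and let $v=1/\chi$ be given by \eqref{eq:chi}. Then
\[
|1-\Psi(s)\wh v(s)|\leq0.81,\qquad s\in\CC_0 .
\]
\end{proposition}

We need some preparation. A Stieltjes function has the form $b_0+b_1/x+\int_{(0,\infty)}(x+t)^{-1}\mu(\D t)$, where $b_0,b_1\geq0$ and the measure $\mu$ integrates $(1+t)^{-1}$. By \eqref{eq:chi}, $\chi$ is a non-zero Stieltjes function. The reciprocal of such a function is a complete Bernstein function \cite[Thms.\ 6.2 and 7.3]{SSV}, that is,
\begin{equation}\label{eq:cbf}
v(w)=v(0)+bw+\int_{(0,\infty)}\frac{w}{w+t}\,\lambda(\D t)
\end{equation}
for some $b\geq0$ and some measure $\lambda$ that integrates $(1+t)^{-1}$. In particular, $v$ is concave. The first expression in \eqref{eq:chi} and \eqref{eq:cbf} extend $\chi$ and $v$ analytically to $\CC_0$, where still $v\chi=1$. Because $|w+t|\geq(|w|+t)/\sqrt2$ for $w\in\CC_0$ and $t>0$,
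\begin{equation}\label{eq:mod}
|v(w)|\leq\sqrt2\,v(|w|),\qquad|\chi(w)|\leq\sqrt2\,\chi(|w|),\qquad w\in\CC_0 .
\end{equation}
Let $U$ be a standard exponential random variable. The derivatives of $\wh v$ are
\begin{equation}\label{eq:vhat}
\wh v^{(l)}(s)=(-1)^ls^{-l-1}\,\e\big(U^lv(U/s)\big),\qquad s\in\CC_0,\ l\geq0 .
\end{equation}
For $s>0$ this is a change of variable, and both sides are analytic on $\CC_0$.

We also need an estimate for the Pad\'e approximant $(2-\zeta)/(2+\zeta)$ of $e^{-\zeta}$. It is proved in Appendix~\ref{app:pade}.

\begin{lemma}\label{lem:pade}
For $\Re\zeta\geq0$,
\[
\Big|e^{-\zeta}-1+\zeta-\frac{\zeta^2}{2+\zeta}\Big|\leq\frac{|\zeta|}2\,\Re\frac{\zeta}{2+\zeta}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Put $w:=1/s\in\CC_0$ and $\varphi:=|\arg v(w)|=|\arg\chi(w)|\in[0,\pi/2)$. We factorize
\[
\Psi(s)\wh v(s)=z_1z_2,\qquad z_1:=\frac{\Psi(s)}{s\chi(w)},\qquad z_2:=\frac{s\wh v(s)}{v(w)},
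\]
and locate the two factors separately.

We have $\chi(w)=m+\frac12\sigma^2s+\int\frac{sy}{2+sy}\,y\,\nu^\theta(\D y)$. Hence \eqref{eq:Psi} and Lemma \ref{lem:pade} with $\zeta=sy$ give
\[
\Big|\frac{\Psi(s)}s-\chi(w)\Big|\leq\frac12\,\Re\int_{(0,\infty)}\frac{sy}{2+sy}\,y\,\nu^\theta(\D y)\leq\frac12\,\Re\chi(w).
\]
In other words,
\begin{equation}\label{eq:z1}
|z_1-1|\leq\tfrac12\cos\varphi .
\end{equation}

For the second factor, let $\omega\in\CC_0$. Integration by parts gives $\e((U-1)f(U))=\e(Uf'(U))$ for $f(u)=1/(1+u\omega)$. Therefore
\[
\beta(\omega):=\frac{1+\omega}{\omega}\,\e\frac{U\omega}{1+U\omega}
=1+\e\frac{U-1}{1+U\omega}
=1-\e\frac{U\omega}{(1+U\omega)^2}
=\frac34+\frac14\,\e\Big(\frac{1-U\omega}{1+U\omega}\Big)^2,
\]
and so $|\beta(\omega)-\frac34|\leq\frac14$. By \eqref{eq:cbf} and \eqref{eq:vhat},
\[
s\wh v(s)-\tfrac34v(w)=\tfrac14v(0)+\tfrac14bw+\int_{(0,\infty)}\big(\beta(w/t)-\tfrac34\big)\frac{w}{w+t}\,\lambda(\D t).
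\]
The numbers $v(0)$, $bw$ and $w/(w+t)$ have non-negative real parts, and their imaginary parts are zero or have the sign of $\Im w$. Applying $|z|\leq\Re z+|\Im z|$ to each of them, we see that the last display has modulus at most $\frac14(\Re v(w)+|\Im v(w)|)$. Thus
\begin{equation}\label{eq:z2}
|z_2-\tfrac34|\leq\tfrac14(\cos\varphi+\sin\varphi).
\end{equation}

By \eqref{eq:z1}, $|z_1z_2-1|\leq\frac12|z_2|\cos\varphi+|z_2-1|$. The Cauchy--Schwarz inequality and \eqref{eq:z2} now yield
\begin{align*}
|z_1z_2-1|^2&\leq\big(1+\tfrac34\cos^2\varphi\big)\big(\tfrac13|z_2|^2+|z_2-1|^2\big)
=\big(1+\tfrac34\cos^2\varphi\big)\big(\tfrac14+\tfrac43|z_2-\tfrac34|^2\big)\\
&\leq\frac{(11+3\cos2\varphi)(4+\sin2\varphi)}{96}
=\frac{44+12\cos2\varphi+11\sin2\varphi+\frac32\sin4\varphi}{96}.
\end{align*}
The last numerator is at most $44+\sqrt{265}+\frac32<62$, and $62/96<0.81^2$.
\end{proof}

To invert transforms we shall also need bounds on derivatives.

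\begin{lemma}\label{lem:bounds}
For $s\in\CC_0$ and $l\geq0$,
\[
|\wh v^{(l)}(s)|\leq\sqrt2\,(l+1)!\,\frac{v(1/|s|)}{|s|^{l+1}},\qquad
|\Psi(s)|\leq\frac{3}{\sqrt2}\,\frac{|s|}{v(1/|s|)},\qquad
|\Psi'(s)|\leq\frac4{v(1/|s|)} .
\]
The first bound holds for any function of the form \eqref{eq:cbf}. Moreover, $|(\Psi\wh v)'(s)|\leq12/|s|$.
\end{lemma}

\begin{proof}
For $r>0$, Jensen's inequality under the gamma law with mean $l+1$ gives
\[
\e\big(U^lv(Ur)\big)\leq l!\,v((l+1)r)\leq(l+1)!\,v(r).
\]
Together with \eqref{eq:mod} and \eqref{eq:vhat}, this proves the first bound. The second follows from \eqref{eq:z1} and \eqref{eq:mod}. For the third, use $\Psi'(s)=m+\sigma^2s+\int y(1-e^{-sy})\,\nu^\theta(\D y)$ and
\[
|1-e^{-\zeta}|\leq|\zeta|\wedge2\leq\frac{4|\zeta|}{2+|\zeta|},\qquad\Re\zeta\geq0 .
\]
The last claim follows because $4\sqrt2+6<12$.
\end{proof}

\section{Series expansion of the scale matrix}\label{sec:series}

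We return to the MAP. The last term in \eqref{eq:R} is controlled by the non-increasing function
\[
\varepsilon(a):=\sqrt2\,\|\bs F(\theta)\|\max_{i\in E}\frac{v_i(1/a)}{a},\qquad a>0,
\]
which tends to zero as $a\to\infty$. Fix any $a>0$ for which
\begin{equation}\label{eq:rho}
\rho:=0.81+\varepsilon(a)<1 .
\end{equation}
If $\bs F(\theta)=\bs O$, we also allow $a=0$, with $\varepsilon(0):=0$.

\begin{theorem}\label{thm:W}
Let $(X,J)$ be any MAP as in Section \ref{sec:prelim}, so that it has no positive jumps and no phase with non-increasing paths. For each $n\geq0$, the derivative
\[
\bs W_n(x):=\frac{\D^n}{\D x^n}\big(\bs V*\bs D^{*n}\big)(x),\qquad\bs W_0:=\bs V,
\]
exists and is continuous on $(0,\infty)$. The scale matrix is given by
\begin{equation}\label{eq:W}
\bs W(x)=e^{\theta x}\sum_{n\geq0}\bs W_n(x),\qquad x>0,
\end{equation}
and, with $a$ and $\rho$ as in \eqref{eq:rho},
\begin{equation}\label{eq:term}
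\big\|\bs V(x)^{-1}\bs W_n(x)\big\|\leq32\,(n+1)\rho^ne^{ax},\qquad x>0,\ n\geq0 .
\end{equation}
\end{theorem}

The terms do not depend on $a$, so $\rho$ can be taken as close to $0.81$ as we wish. Summing \eqref{eq:term} gives the truncation bound
\begin{equation}\label{eq:tail}
\Big\|\bs V(x)^{-1}\Big(e^{-\theta x}\bs W(x)-\sum_{k<n}\bs W_k(x)\Big)\Big\|\leq\frac{32\,(n+1)\rho^n}{(1-\rho)^2}\,e^{ax}.
\end{equation}
In particular, \eqref{eq:W} converges absolutely and uniformly on every interval $(0,x]$, and it can be integrated term by term.

The proof uses the following inversion lemma. Part (2) with constant $\omega$ is the idea of Pr\"uss \cite[Thm.\ 0.4]{Pru}. Appendix \ref{app:inv} contains a proof of the weighted form that we need.

\begin{lemma}\label{lem:inv}
Let $a\geq0$ be arbitrary, let $\omega:(0,\infty)\to[0,\infty)$ be non-decreasing, and let $g$ be an analytic function on $\CC_a$ with values in row vectors.
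\begin{enumerate}
\item If $\|g(s)\|\leq\omega(1/|s|)|s|^{-2}$ on $\CC_a$, then $g=\wh p$ on $\CC_a$, where $p$ is continuous on $[0,\infty)$ and $\|p(x)\|\leq\frac e2\,x\,\omega(x)e^{ax}$ for $x>0$.
\item If $\|g'(s)\|\leq\omega(1/|s|)|s|^{-2}$ on $\CC_a$ and $g(s)\to0$ as $s\to\infty$ along the reals, then $g=\wh f$ on $\CC_a$, where $f$ is continuous on $(0,\infty)$ and $\|f(x)\|\leq\frac e2\,\omega(x)e^{ax}$ for $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:W}]
We first bound $\bs R$ and its derivative. For $k\in\{0,1\}$ we have $y^ke^{-y\Re s}\leq(\Re s)^{-k}$, and hence $\|\wh{\bs M}^{(k)}(s)\|\leq\|\bs F(\theta)\|(\Re s)^{-k}$. Since $v_i(1/|s|)\leq v_i(1/\Re s)$, Lemma \ref{lem:bounds} gives
\begin{equation}\label{eq:MV}
\big\|\wh{\bs M}^{(k)}(s)\wh{\bs V}^{(l)}(s)\big\|\leq(l+1)!\,\frac{\varepsilon(\Re s)}{|s|^{k+l}},\qquad s\in\CC_0,\ k\in\{0,1\},\ l\geq0 .
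\end{equation}
Now insert Proposition \ref{prop:key}, the last claim of Lemma \ref{lem:bounds} and \eqref{eq:MV} into \eqref{eq:R}. As $\varepsilon(a)<0.19$, we obtain
\begin{equation}\label{eq:Rbound}
\|\bs R(s)\|\leq\rho,\qquad\|\bs R'(s)\|\leq\frac{12+3\varepsilon(a)}{|s|}\leq\frac{13}{|s|},\qquad s\in\CC_a .
\end{equation}

Next we invert $\wh{\bs V}\bs R^n$. Its $i$-th row is $g:=\wh v_i\,\bs e_i^\top\bs R^n$, which tends to zero as $s\to\infty$. By the product rule, Lemma \ref{lem:bounds} and \eqref{eq:Rbound},
\begin{equation}\label{eq:gprime}
\|g'(s)\|\leq\sqrt2\,\big(2\rho^n+13n\rho^{n-1}\big)\frac{v_i(1/|s|)}{|s|^2},\qquad s\in\CC_a .
\end{equation}
Because $\rho\geq0.81$, the factor in front of the fraction is at most $23(n+1)\rho^n$. We apply Lemma \ref{lem:inv}(2) with $\omega=23(n+1)\rho^nv_i$ and note that $23e/2<32$. It follows that $\wh{\bs V}\bs R^n$ is the transform of a matrix function $\bs f_n$ that is continuous on $(0,\infty)$ and obeys the bound \eqref{eq:term}. In particular, $\bs f_n$ is bounded near zero.

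By \eqref{eq:R}, the transform of $\bs V*\bs D^{*n}$ is $s^{-n}\wh{\bs V}(s)\bs R(s)^n$. This is also the transform of the $n$-fold integral of $\bs f_n$ from zero. Both functions are continuous, so they coincide. Hence $\bs W_n$ exists and equals $\bs f_n$, and
\begin{equation}\label{eq:Wnhat}
\wh{\bs W}_n=\wh{\bs V}\bs R^n\qquad\text{on }\CC_a .
\end{equation}

Finally, by \eqref{eq:term} the series $\sum_n\bs W_n(x)$ converges locally uniformly, and $\sum_n\|\bs W_n(x)\|$ is at most a constant times $(1+x)e^{ax}$. The sum is therefore continuous, and by dominated convergence its transform at $s>a$ is
\[
\wh{\bs V}(s)\big(\bs I-\bs R(s)\big)^{-1}=\wh{\bs V}(s)\big(\bs F(\theta+s)\wh{\bs V}(s)\big)^{-1}=\bs F(\theta+s)^{-1}.
\]
Thus the right-hand side of \eqref{eq:W} satisfies \eqref{eq:defW}.
\end{proof}

For a single phase the tilting can absorb the whole exponential factor. Let $\psi$ be the Laplace exponent and let $q\geq0$ be the killing rate. Then $\bs F=\psi-q$, and $\bs W$ is the $q$-scale function $W^{(q)}$. We write $W_n$ for the scalar terms $\bs W_n$.

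\begin{corollary}\label{cor:levy}
Consider any L\'evy process without positive jumps whose paths are not non-increasing, and any $q\geq0$. Let $\theta$ be the largest root of $\psi(\theta)=q$. Then, for all $x>0$ and $n\geq0$,
\[
\Big|W^{(q)}(x)-e^{\theta x}\sum_{k<n}W_k(x)\Big|\leq e^{\theta x}\sum_{k\geq n}|W_k(x)|\leq2200\,(n+1)\,0.81^n\,W^{(q)}(x).
\]
\end{corollary}

\begin{proof}
We have $\psi'(\theta+)\geq0$ and $\bs F(\theta)=0$, so Theorem \ref{thm:W} holds with $a=0$ and $\rho=0.81$. It remains to compare $v$ with $u(x):=e^{-\theta x}W^{(q)}(x)$, which we do as in \cite[Ch.\ III.1]{Ber}. We have $s\wh u(s)=s/\Psi(s)$, and
\[
\frac{\Psi(s)}s=m+\tfrac12\sigma^2s+\int_0^\infty(1-e^{-sy})\,\nu^\theta\big((y,\infty)\big)\,\D y
\]
is the Laplace exponent of a possibly killed subordinator. Hence $u$ is the renewal function of this subordinator, and so it is non-decreasing and subadditive. Using \eqref{eq:z1} at $s=1/x$, we get
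\[
v(x)\leq\frac{3}{2x\Psi(1/x)}=\frac32\,\e\,u(Ux)\leq\frac32\,\e\lceil U\rceil\,u(x)=\frac{3e}{2(e-1)}\,u(x)\leq2.4\,u(x).
\]
Now sum \eqref{eq:term} as in \eqref{eq:tail}, and note that $32\cdot2.4/0.19^2<2200$.
\end{proof}

\begin{remark}
(1) The case $n=0$ shows that cancellation in the series is bounded by an absolute constant. For comparison, take a Cram\'er--Lundberg process with drift $d$, jump rate $r>0$ and positive mean. The first term of the series in \cite{IY,LW20} is $e^{rx/d}/d$, although the sum $W^{(0)}(x)$ is bounded in $x$.

(2) Let $\tau_A$ be the first passage time above $A$ of the process reflected at its infimum, started from zero. Then $\e e^{-q\tau_A}=(1+q\int_0^AW^{(q)}(x)\D x)^{-1}$ by \cite[Thm.\ 2]{IP12}, and so $\e\tau_A=\int_0^AW^{(0)}(x)\D x$. When the process is a log-likelihood ratio, this is the average run length of the continuous-time CUSUM procedure. Corollary \ref{cor:levy} gives it with a relative error bound that depends neither on the model nor on the threshold $A$.
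\end{remark}

The ratio $0.81$ has to cover very irregular L\'evy measures. Under regular variation the same series converges much faster.

\begin{proposition}\label{prop:rv}
Suppose in addition that each $\psi_i$ is regularly varying at infinity, with index $\alpha_i\in[1,2]$, and put
\[
\rho_\infty:=\max_{i\in E}\Big(1-\frac{2^{\alpha_i-1}}{\alpha_i}\Big)\in[0,\,0.058].
\]
For every $\rho'>\rho_\infty$ there are constants $C'$ and $a'$ such that
\[
\big\|\bs V(x)^{-1}\bs W_n(x)\big\|\leq C'(n+1)(\rho')^ne^{a'x},\qquad x>0,\ n\geq0 .
\]
If every phase has bounded variation or a Gaussian part, then the assumption holds and $\rho_\infty=0$.
\end{proposition}

\begin{proof}
On $[1,2]$ the function $2^{\alpha-1}/\alpha$ has maximum $1$, attained at the end points, and minimum $(e\log2)/2>0.942$. A phase of bounded variation has index $1$, and a phase with a Gaussian part has index $2$. This proves the claims about $\rho_\infty$.

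Fix a phase and drop its index. We have $\Psi(s)\sim\psi(s)$ as $s\to\infty$. Karamata's theorem \cite[Thms.\ 1.7.1 and 1.7.1$'$]{BGT}, applied to the second expression in \eqref{eq:chi} and then to $v$, gives
\[
\chi(x)\sim2^{1-\alpha}\,\Gamma(1+\alpha)\,x\Psi(1/x)\quad(x\downarrow0),\qquad s\wh v(s)\sim\Gamma(\alpha)\,v(1/s)\quad(s\to\infty).
\]
Thus $z:=\Psi\wh v$ tends to $2^{\alpha-1}/\alpha$ along the reals. The function $z$ is bounded on $\CC_0$ by Proposition \ref{prop:key}. By Vitali's theorem, $z(r\zeta)$ therefore has the same limit as $r\to\infty$, for every $\zeta\in\CC_0$. By Lemma \ref{lem:bounds}, the functions $\zeta\mapsto z(r\zeta)$ are uniformly Lipschitz on the arc $\{\zeta\in\CC_0:|\zeta|=1\}$, so the convergence is uniform on this arc.

In view of \eqref{eq:R} and \eqref{eq:MV}, it follows that $\|\bs R\|\leq\rho'$ on $\CC_{a'}$ for some $a'\geq a$. Then \eqref{eq:gprime} holds on $\CC_{a'}$ with $\rho'$ in place of $\rho$, and Lemma \ref{lem:inv}(2) completes the proof.
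\end{proof}

\section{Extension to the derivative of the scale matrix}\label{sec:der}

The first passage identity for the process reflected at its supremum involves the right derivative $\bs W'_+$; see \cite[Thm.\ 6]{IP12} and its use in \cite{IY}. The one-sided derivatives are known to exist \cite[Thm.\ 5]{IP12}, and further smoothness properties are given in \cite{CKV}. We show here that they can be obtained from \eqref{eq:W} term by term, with the same ratio. Let $\bs\Pi:=\diag(\nu_i)+\bs Q$.

\begin{theorem}\label{thm:der}
In the setting of Theorem \ref{thm:W}, each $\bs W_n$ is locally Lipschitz on $(0,\infty)$ and has one-sided derivatives at every $x>0$. There is an absolute constant $C$ such that
\begin{equation}\label{eq:derbound}
\big\|\bs V(x)^{-1}(\bs W_n)'_\pm(x)\big\|\leq CN(n+1)^2\rho^n\,\frac{e^{ax}}x,\qquad x>0,\ n\geq0,
\end{equation}
and
\begin{equation}\label{eq:der}
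\bs W'_\pm(x)=\theta\bs W(x)+e^{\theta x}\sum_{n\geq0}(\bs W_n)'_\pm(x),\qquad x>0 .
\end{equation}
All terms except possibly $\bs W_1$ are continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:jump}
\bs W'_+(x)-\bs W'_-(x)=-\bs V(0)\,\bs\Pi(\{x\})\,\bs V(0),\qquad x>0 .
\end{equation}
\end{theorem}

The proof of Theorem \ref{thm:W} cannot simply be repeated, because $s^2\bs R''(s)$ need not be bounded. We isolate the part of $\bs R''$ that contains $\bs F''$ and treat it as a convolution with a measure.

\begin{proof}
In this proof $C$ denotes absolute constants. Fix $n$ and $i$. Let $f$ be the $i$-th row of $\bs W_n$, so that $g:=\wh f=\wh v_i\,\bs e_i^\top\bs R^n$.

\emph{Step 1: decomposition.} We have $\bs F''(\theta+s)=\wh{\bs\Lambda}(s)$, where
\[
\bs\Lambda(\D y):=\bs\Sigma\,\delta_0(\D y)+y^2e^{-\theta y}\bs\Pi(\D y)=\diag\big(\sigma_k^2\delta_0(\D y)+y^2\nu_k^\theta(\D y)\big)+y^2\bs M(\D y).
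\]
By Lemma \ref{lem:bounds} and \eqref{eq:MV},
\[
\big\|\bs R''(s)+\wh{\bs\Lambda}(s)\wh{\bs V}(s)\big\|=\big\|2\bs F'(\theta+s)\wh{\bs V}'(s)+\bs F(\theta+s)\wh{\bs V}''(s)\big\|\leq C|s|^{-2},\qquad s\in\CC_a .
\]
Differentiate $g$ twice and collect the terms that contain $\wh{\bs\Lambda}$. This gives
\begin{equation}\label{eq:decomp}
sg''=h-\sum_{j=0}^{n-1}\sum_{k,l\in E}\wh{\bs\Lambda}_{kl}\,h_{jkl},\qquad
h_{jkl}:=s\,\wh v_i\,(\bs R^j)_{ik}\,\wh v_l\,\bs e_l^\top\bs R^{n-1-j}.
\end{equation}
By Lemma \ref{lem:bounds}, \eqref{eq:Rbound} and $\rho\geq0.81$, we have on $\CC_a$
\[
\|h(s)\|\leq C(n+1)^2\rho^n\,\frac{v_i(1/|s|)}{|s|^2},\qquad
\|h_{jkl}'(s)\|\leq C(n+1)\rho^n\,\frac{v_i(1/|s|)\,v_l(1/|s|)}{|s|^2},
\]
and $h_{jkl}(s)\to0$ as $s\to\infty$. Lemma \ref{lem:inv} shows that $h=\wh p$ and $h_{jkl}=\wh f_{jkl}$ for functions that are continuous on $(0,\infty)$ and satisfy
\begin{equation}\label{eq:pf}
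\|p(x)\|\leq C(n+1)^2\rho^n\,x\,v_i(x)e^{ax},\qquad\|f_{jkl}(x)\|\leq C(n+1)\rho^n\,v_i(x)v_l(x)e^{ax}.
\end{equation}

\emph{Step 2: behaviour at zero.} We claim that
\begin{equation}\label{eq:limit}
f_{jkl}(0+)=L_{kl}:=1_{\{n=1,\ k=i\}}\,v_i(0)v_l(0)\,\bs e_l^\top .
\end{equation}
If $v_i(0)v_l(0)=0$, this follows from \eqref{eq:pf}. Otherwise both phases $r\in\{i,l\}$ have bounded variation. Then, as $\Re s\to\infty$, uniformly in $\Im s$,
\[
\Psi_r(s)/s\to d_r,\qquad\Psi_r'(s)\to d_r,\qquad s\wh v_r(s)\to1/d_r,\qquad s^2\wh v_r'(s)\to-1/d_r .
\]
The first two limits follow from \eqref{eq:Psi} by dominated convergence. The other two follow from the first bound of Lemma \ref{lem:bounds}, applied to $v_r-v_r(0)$. Together with \eqref{eq:MV}, they show that the $r$-th rows of $\bs R(s)$ and $s\bs R'(s)$ tend to zero.

If $n\geq2$, then $h_{jkl}$ contains the factor $\bs e_i^\top\bs R$ or the factor $\bs e_l^\top\bs R$, and so $s^2h_{jkl}'(s)\to0$. If $n=1$, then $h_{0kl}=1_{\{k=i\}}\,s\,\wh v_i\wh v_l\,\bs e_l^\top$, and so $s^2h_{0kl}'(s)\to-L_{kl}$. In both cases we can apply Lemma \ref{lem:inv}(2) to $h_{jkl}(s)-L_{kl}/s$ with an arbitrarily small constant $\omega$, on a half-plane far enough to the right. This proves \eqref{eq:limit}.

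\emph{Step 3: inversion.} Put $f_{jkl}(0):=L_{kl}$ and
\[
\xi(x):=p(x)-\sum_{j=0}^{n-1}\sum_{k,l\in E}\int_{[0,x]}f_{jkl}(x-y)\,\bs\Lambda_{kl}(\D y),\qquad x>0 .
\]
By dominated convergence, $\xi$ is right-continuous with left limits. It is continuous if $n\neq1$. If $n=1$, its jump at $x$ is the $i$-th row of $-\bs V(0)\bs\Lambda(\{x\})\bs V(0)$.

To bound $\xi$, we check that
\begin{equation}\label{eq:Lambda}
\sum_{l\in E}v_l(x)\int_{[0,x]}e^{-ay}\,|\bs\Lambda_{kl}|(\D y)\leq4x,\qquad k\in E .
\end{equation}
By \eqref{eq:chi}, $\sigma_k^2+\int_{(0,x]}y^2\nu_k^\theta(\D y)\leq3x\chi_k(x)$, so the diagonal part of $\bs\Lambda$ contributes at most $3x$. The part $y^2\bs M(\D y)$ vanishes if $a=0$. If $a>0$, then $v_l(x)\leq(1\vee ax)\,v_l(1/a)$, and $(1\vee ax)\,y^2e^{-ay}\leq x/a$ for $0\leq y\leq x$. Hence this part contributes at most $\varepsilon(a)x\leq x$, and \eqref{eq:Lambda} follows. Combining it with \eqref{eq:pf}, we obtain
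\[
\|\xi(x)\|\leq CN(n+1)^2\rho^n\,x\,v_i(x)e^{ax}.
\]

By \eqref{eq:decomp}, $\wh\xi=sg''$, while $g''$ is the transform of $x^2f(x)$. Hence $x^2f(x)=\int_0^x\xi(y)\,\D y$. Thus $f$ is locally Lipschitz, and
\[
x^2f'_\pm(x)=\xi(x\pm)-2xf(x).
\]
With \eqref{eq:term}, this proves \eqref{eq:derbound}. The series of derivatives is then a locally uniformly convergent series of functions with one-sided limits, which justifies \eqref{eq:der}. The remaining claims follow from the description of the jumps of $\xi$, since $\bs\Lambda(\{x\})=x^2e^{-\theta x}\bs\Pi(\{x\})$.
\end{proof}

\begin{remark}
No high-order derivatives are needed to compute the terms, because
\begin{equation}\label{eq:recursion}
\bs W_{n+1}(x)=\bs W_n(x)\bs D(x)+\int_0^x\big(\bs W_n(x-y)-\bs W_n(x)\big)\bs D'(y)\,\D y,\qquad x>0 .
\end{equation}
To see this, note that $\wh{\bs D}=s^{-1}\bs R$ is $\wh{\bs W}_1$ with the leading factor $\wh{\bs V}$ replaced by the transform of the constant $\bs I$. With this replacement, the proof of \eqref{eq:term} and the estimates in Steps 1 and 3 show that $\bs D$ is locally Lipschitz on $(0,\infty)$, and that $\bs D(y)$ and $y\bs D'(y)$ are essentially bounded near zero. Step 2 is not needed for this. By \eqref{eq:Wnhat}, $\bs W_{n+1}=(\bs W_n*\bs D)'$. Splitting the convolution at $y=\delta\in(0,x)$ and differentiating gives
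\[
\bs W_{n+1}(x)=\int_0^\delta\bs W_n'(x-y)\bs D(y)\,\D y+\bs W_n(x-\delta)\bs D(\delta)+\int_\delta^x\bs W_n(x-y)\bs D'(y)\,\D y .
\]
Add and subtract $\bs W_n(x)\int_\delta^x\bs D'(y)\D y$ and let $\delta\downarrow0$ to obtain \eqref{eq:recursion}, with an absolutely convergent integral.
\end{remark}

\section{Examples}\label{sec:examples}

We end with an example in which the series can be summed, one with irregular jumps, and a comparison with \cite{IY}.

\begin{example}[stable process]
Let $N=1$, $q=\theta=0$ and $\psi(s)=s^\alpha$ with $1<\alpha<2$. By \eqref{eq:chi},
\[
v(x)=\frac{(2x)^{\alpha-1}}{\Gamma(1+\alpha)},\qquad\psi(s)\wh v(s)=\kappa:=\frac{2^{\alpha-1}}\alpha .
\]
Hence $\bs D\equiv1-\kappa$ and $W_n=(1-\kappa)^nv$. The sum is $v(x)/\kappa=x^{\alpha-1}/\Gamma(\alpha)$, the well-known scale function. This shows that $\rho_\infty$ in Proposition \ref{prop:rv} cannot be lowered in general.
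\end{example}

\begin{example}[atomic L\'evy measure of unbounded variation]
Let $N=1$ and $q=\theta=0$. Consider the centred pure-jump process with $\nu=\sum_{k\in\mathbb Z}r^{\alpha k}\delta_{r^{-k}}$, where $r>1$ and $1<\alpha<2$. Its paths have unbounded variation, and the tail of $\nu$ is not regularly varying. Here
\[
v(x)=\Big(\sum_{k\in\mathbb Z}\frac{r^{(\alpha-1)k}}{1+2r^kx}\Big)^{-1},\qquad
\bs D(x)=1-\sum_{k\in\mathbb Z}r^{\alpha k}\int_0^x(r^{-k}-y)^+\,v'(x-y)\,\D y .
\]
The error bound of Corollary \ref{cor:levy} holds with the same constants for all $r$ and $\alpha$.
\end{example}

\begin{example}[the setting of \cite{IY}]
Let $\bs F(s)=ds\bs I+\bs T+\wh\mu(s)\bs B$. Here $d>0$ is the common drift, $\mu$ is the law of the jumps, and $\bs B$ and $\bs T$ are the rate matrices of the transitions with and without a jump. This is the special case
\[
\psi_i(s)=ds+\bs B_{ii}(\wh\mu(s)-1),\qquad q_{ii}=\bs T_{ii}+\bs B_{ii},\qquad\bs Q_{ij}=\bs T_{ij}\delta_0+\bs B_{ij}\mu\quad(i\neq j)
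\]
of Theorem \ref{thm:W}. By Proposition \ref{prop:rv}, the terms of \eqref{eq:W} decay faster than any geometric sequence on bounded intervals.

The formula of \cite[Thm.\ 8]{IY} is the same construction without tilting and with $\bs V$ replaced by $\bs V_\circ(x):=e^{-\bs Tx/d}/d$. Indeed, $\wh{\bs V}_\circ(s)=(ds\bs I+\bs T)^{-1}$, so the analogue of \eqref{eq:Wnhat} is
\[
\wh\mu(s)^n\,(-1)^n(ds\bs I+\bs T)^{-1}\big(\bs B(ds\bs I+\bs T)^{-1}\big)^n .
\]
Let $\bs T_{n+1}$ be the block bidiagonal matrix with $n+1$ diagonal blocks $\bs T$ and superdiagonal blocks $\bs B$. The last display is $\wh\mu(s)^n$ times the upper right block of $(ds\bs I+\bs T_{n+1})^{-1}$. It is therefore the transform of the upper right block of
\[
\frac1d\int_{[0,x]}e^{\bs T_{n+1}(y-x)/d}\,\mu^{*n}(\D y),
\]
which is the term with $n$ jumps in \cite{IY}. The function $\bs V_\circ$ treats every jump as a correction, and this requires finite activity. The function $\bs V$ instead accounts approximately for the jumps of all sizes within each phase.
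\end{example}

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:pade}}\label{app:pade}
The expression inside the modulus equals $\Delta(\zeta):=e^{-\zeta}-\frac{2-\zeta}{2+\zeta}$, which vanishes at zero. The function
\[
\Big|\frac{\Delta(\zeta)}\zeta\Big|-\frac12\,\Re\frac\zeta{2+\zeta}
\]
is subharmonic on $\CC_0$, is continuous on its closure, and tends to $-\frac12$ at infinity. By the maximum principle and by symmetry, it suffices to show that it is non-positive at $\zeta=2\ii t$ for $t>0$. There
\[
|\Delta(\zeta)|=\frac{2|\sin t-t\cos t|}{\sqrt{1+t^2}},\qquad\Re\frac\zeta{2+\zeta}=\frac{t^2}{1+t^2},
\]
so we must prove that
\begin{equation}\label{eq:bessel}
2\sqrt{1+t^2}\,|\sin t-t\cos t|\leq t^3 .
\end{equation}

Put $u:=t^2$, and suppose first that $u\geq6$. The left-hand side of \eqref{eq:bessel} is at most $2(1+t^2)$. The function $t^3/(1+t^2)$ is increasing and equals $6\sqrt6/7>2$ at $t=\sqrt6$, so \eqref{eq:bessel} holds.

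Suppose now that $u<6$. The series
\[
\frac{3(\sin t-t\cos t)}{t^3}=\sum_{k\geq0}(-1)^k\frac{3(2k+2)}{(2k+3)!}\,u^k
\]
is alternating, and the ratios of consecutive absolute terms are $u/((2k+2)(2k+5))<1$. Its sum is therefore non-negative and at most
\[
1-\frac u{10}+\frac{u^2}{280}\leq1-\frac u{10}+\frac{u^2}{200}-\frac{u^3}{6000}\leq e^{-u/10}.
\]
It remains to check that $\frac49(1+u)e^{-u/5}\leq1$. The maximum of this expression is $\frac{20}9e^{-4/5}$, attained at $u=4$. The first five terms of the exponential series give $e^{4/5}>2.2224>\frac{20}9$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}\label{app:inv}
(1) For $c>a$ and $x\in\R$ put
\[
p(x):=\frac1{2\pi}\int_\R e^{(c+\ii t)x}g(c+\ii t)\,\D t .
\]
On $\{\Re s\geq c\}$ we have $\|g(s)\|\leq\omega(1/c)|s|^{-2}$. Hence $p$ is continuous, it does not depend on $c$ by Cauchy's theorem, and
\[
\|p(x)\|\leq\frac{\omega(1/c)}{2c}\,e^{cx}\qquad\text{for every }c>a .
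\]
For $x\leq0$, letting $c\to\infty$ gives $p(x)=0$. For $x>0$, the choice $c=a+1/x$ gives the stated bound. Moreover, $e^{-cx}p(x)$ is integrable for every $c>a$, so Fourier inversion yields $\wh p=g$ on $\CC_a$.

(2) Apply (1) to $-g'$ and put $f(x):=p(x)/x$. Then $f$ is continuous on $(0,\infty)$ and obeys the stated bound. It is bounded near zero and is $O(e^{cx})$ at infinity for every $c>a$. Thus $\wh f$ exists on $\CC_a$, and its derivative is $-\wh p=g'$. Both $\wh f$ and $g$ tend to zero along the reals, so they coincide. \qed

\end{document}
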